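\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ddr}{\mathrm{d}}
\newcommand{\edr}{\mathrm{e}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\title{Limiting moments of the search cost for the move-to-front rule\\ in the stable case: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A list of $n$ items is updated by the move-to-front rule. The request probabilities are the normalized increments of a $\gamma$-stable subordinator, $0<\gamma<1$, over $n$ intervals of equal length. Leisen, Lijoi and Paroissin \cite{llp} found the limit, as $n\to\infty$, of every positive integer moment of the stationary search cost in this model. We give a short, self-contained proof of their theorem. For each $n$ the search cost is a mixed binomial variable, and $n$ times its success probability can be realized as an increasing sequence. One application of monotone convergence then gives both the finite and the infinite limits.

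\medskip\noindent
\textbf{Keywords:} problem of heaps, random discrete distribution, stable subordinator, Poisson embedding

\noindent
\textbf{MSC:} 60G57, 60G52, 60J10
\end{abstract}

\section{Introduction}

The problem of heaps goes back to Tsetlin \cite{tsetlin} and McCabe \cite{mccabe}. Items labeled $1,\ldots,n$ lie in a pile. They are requested one at a time and independently, item $i$ with probability $p_i$, and each requested item is put back on top. The cost of a request is the number of items lying above the requested one, so the top item costs $0$. We write $S_n$ for this cost when the order of the pile is in equilibrium.

Random request probabilities were introduced by Kingman \cite{kingman}. For the normalized increments of a $\gamma$-stable subordinator, he showed that $\E[S_n]$ has a finite limit exactly when $\gamma<1/2$. Lijoi and Pr\"unster \cite{lp} computed the mean for general subordinators. Barrera and Paroissin \cite{bp}, building on Fill and Holst \cite{fh}, expressed the Laplace transform of $S_n$ as a double integral when the weights are independent.

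Leisen, Lijoi and Paroissin \cite{llp} determined $\lim_n\E[S_n^k]$ in the stable case for every integer $k\ge1$, and found it to be finite exactly when $\gamma<1/(k+1)$. They differentiate the formula of \cite{bp}, evaluate the result through Whittaker and Gauss hypergeometric functions, and extract the leading term of an alternating sum. The simplest earlier proof that we know is due to Kume, Leisen and Lijoi \cite{kll}, whose method also covers other subordinators. They pass to the limit in the formula of \cite{bp} and recognize a mixed Poisson law. To go from weak convergence to moments, they bound an integral expression from \cite{llp} uniformly in $n$. They then compute the limiting double integrals by a binomial expansion and a tabulated summation identity.

Here we observe that in the stable case, with intervals of equal length, the law of $S_n$ is already simple for finite $n$. It is a binomial mixture built from three independent variables whose laws do not depend on $n$, and the theorem of \cite{llp} follows by monotone convergence. The argument needs neither the Laplace transform of $S_n$, nor a weak limit, nor a uniform integrability estimate. The only integrals to evaluate are Euler's gamma and beta integrals. It also shows that the moments are nondecreasing in $n$.

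Several ingredients are borrowed. The Poisson embedding, which makes the search cost a sum of conditionally independent indicators, is that of \cite{fh}. Exponential clocks are a standard way to put random weights in size-biased order; see \cite{ppy,pt}. The reduction to factorial moments comes from \cite{llp}, where $t\mapsto t^\gamma$ also appears as a change of variable. Our contribution is the exact representation in Theorem~\ref{thm:law}, a finite-$n$ counterpart of the mixed Poisson limit in \cite{kll}, and the use of its monotonicity.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:moments} contains the results and their proofs.

\section{The $\gamma$-stable model}\label{sec:model}

Fix $\gamma\in(0,1)$ and put $\theta=1/\gamma-1>0$. Let $w_1,\ldots,w_n$ be the increments of a $\gamma$-stable subordinator over consecutive intervals of length $1/n$. These are independent positive random variables with $\E[\edr^{-uw_i}]=\edr^{-u^\gamma/n}$. Differentiating in $u$ gives
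\begin{equation}\label{eq:weight}
\E\left[w_i\,\edr^{-uw_i}\right]=\frac{\gamma}{n}\,u^{\gamma-1}\,\edr^{-u^\gamma/n},\qquad u>0.
\end{equation}
The request probabilities are $p_i=w_i/(w_1+\cdots+w_n)$. The heap is in equilibrium given the weights, and the law of $S_n$ is then averaged over the weights.

Given the weights, the heap is an irreducible finite Markov chain. Its stationary version is obtained by letting the requests extend into the infinite past and ordering the items by their most recent request. Thus $S_n$ is the number of distinct items requested strictly between the present request and the previous request for the same item.

To generate the requests, take, given the weights, independent Poisson processes on $(0,\infty)$ with rates $w_1,\ldots,w_n$. Label the points of the $i$-th process by $i$. Read from left to right, the labels are conditionally independent with law $(p_1,\ldots,p_n)$. We regard the first label as the present request, the second as the one before it, and so on into the past.

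Let $A_i<B_i$ be the \emph{$\gamma$-th powers} of the first two points of the $i$-th process, and let $I$ be the almost surely unique index of the smallest $A_i$. Taking powers preserves order, so $I$ is the item now requested and
\begin{equation}\label{eq:count}
S_n=\#\{j\ne I:\ A_j<B_I\}.
\end{equation}
Since the weights are i.i.d., the pairs $(A_i,B_i)$, $1\le i\le n$, are i.i.d.\ once the weights are averaged out.

\section{Moments of the stationary search cost}\label{sec:moments}

Let $X$, $V$ and $U$ be independent, with $X$ exponential of mean $1$, $U$ uniform on $(0,1)$, and
\[
\P(V>v)=(1+v)^{-\theta},\qquad v\ge0.
\]
Our tool is the following description of $S_n$.

\begin{thm}\label{thm:law}
In the model of Section~\ref{sec:model}, for every $n\ge1$, the law of $S_n$ is mixed binomial with $n-1$ trials and random success probability
\[
Q_n=\min\left\{1-\edr^{-XV/n},\,U\right\}.
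\]
\end{thm}

\begin{proof}
Given $w_i$, the variable $A_i$ has density $\gamma^{-1}x^{\theta}w_i\exp\{-w_ix^{1/\gamma}\}$. Given also $A_i=x$, the event $B_i>x+y$ has probability $\exp\{-w_i[(x+y)^{1/\gamma}-x^{1/\gamma}]\}$. Multiply these two expressions and average over $w_i$, using \eqref{eq:weight} with $u=(x+y)^{1/\gamma}$. For $x>0$ and $y\ge0$ this gives
\begin{equation}\label{eq:pair}
\P(A_i\in\ddr x,\ B_i-A_i>y)=\frac1n\left(1+\frac yx\right)^{-\theta}\edr^{-(x+y)/n}\,\ddr x .
\end{equation}
Taking $y=0$ shows that each $A_j$ is exponential with mean $n$.

Now condition on $(A_i,B_i)$, with $A_i=x$. The event $\{I=i\}$ says that $A_j>x$ for all $j\ne i$, and it has probability $\edr^{-(n-1)x/n}$. Given this event, the $n-1$ variables $A_j-x$ are again independent and exponential with mean $n$, by lack of memory. By \eqref{eq:count}, $S_n$ counts those that are smaller than $Y_n:=B_I-A_I$. Hence, given $Y_n$, the variable $S_n$ is binomial with parameters $n-1$ and $1-\edr^{-Y_n/n}$.

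To find the law of $Y_n$, multiply \eqref{eq:pair} by $\edr^{-(n-1)x/n}$, integrate over $x$ and sum over $i$:
\[
\P(Y_n>y)=\edr^{-y/n}\int_0^\infty\left(1+\frac yx\right)^{-\theta}\edr^{-x}\,\ddr x
=\edr^{-y/n}\,\P(XV>y)=\P\left(Q_n>1-\edr^{-y/n}\right).
\]
So $1-\edr^{-Y_n/n}$ has the law of $Q_n$.
\end{proof}

Write $x^{\underline l}=x(x-1)\cdots(x-l+1)$ for the descending factorial and $(a)_l=\Gamma(a+l)/\Gamma(a)$ for the ascending one.

\begin{prop}\label{prop:fact}
In the model of Section~\ref{sec:model}, for every integer $l\ge1$, the sequence $\E[S_n^{\underline l}]$ is nondecreasing in $n$, and
\[
\lim_{n\to\infty}\E\big[S_n^{\underline l}\big]=
\begin{cases}
\dfrac{(l!)^2}{(\frac1\gamma-l-1)_l}&\text{if }\gamma<\frac1{l+1},\\[12pt]
\infty&\text{otherwise.}
\end{cases}
\]
\end{prop}

\begin{proof}
A binomial variable with parameters $m$ and $q$ has $l$-th factorial moment $m^{\underline l}q^l$. By Theorem~\ref{thm:law},
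\[
\E\big[S_n^{\underline l}\big]=\frac{(n-1)^{\underline l}}{n^l}\;\E\big[(nQ_n)^l\big],
\qquad
nQ_n=\min\left\{\int_0^{XV}\edr^{-t/n}\,\ddr t,\ nU\right\}.
\]
The factor $(n-1)^{\underline l}/n^l$ vanishes for $n\le l$ and then increases to $1$, while $nQ_n$ increases to $XV$. By monotone convergence, $\E[S_n^{\underline l}]$ increases to
\[
\E[X^l]\,\E[V^l]=l!\int_0^\infty l\,v^{l-1}(1+v)^{-\theta}\,\ddr v .
\]
This beta integral is finite exactly when $\theta>l$, that is, when $\gamma<1/(l+1)$. Its value is then $l\,\Gamma(l)\Gamma(\theta-l)/\Gamma(\theta)=l!/(\theta-l)_l$.
\end{proof}

Ordinary moments are recovered from the identity
\begin{equation}\label{eq:stirling}
x^k=\sum_{l=1}^k a_l^{(k)}\,x^{\underline l},
\end{equation}
where the positive integers $a_l^{(k)}$ are the Stirling numbers of the second kind:
\[
a_1^{(k)}=a_k^{(k)}=1,\qquad a_l^{(k)}=a_{l-1}^{(k-1)}+l\,a_l^{(k-1)}\quad(2\le l\le k-1).
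\]
The identity follows by induction from $x\cdot x^{\underline l}=x^{\underline{l+1}}+l\,x^{\underline l}$. We arrive at the main theorem of \cite{llp}, with monotonicity added.

\begin{thm}\label{thm:main}
Let $\gamma\in(0,1)$, and let the request probabilities be the normalized increments of a $\gamma$-stable subordinator over $n$ consecutive intervals of length $1/n$. For every integer $k\ge1$, the sequence $\E[S_n^k]$ is nondecreasing in $n$, and
\[
\lim_{n\to\infty}\E[S_n^k]=
\begin{cases}
\displaystyle\sum_{l=1}^k\frac{(l!)^2}{(\frac1\gamma-l-1)_l}\,a_l^{(k)}&\text{if }\gamma<\frac1{k+1},\\[14pt]
\infty&\text{otherwise.}
\end{cases}
\]
\end{thm}

\begin{proof}
By \eqref{eq:stirling}, $\E[S_n^k]=\sum_{l=1}^k a_l^{(k)}\E[S_n^{\underline l}]$. The terms are nonnegative, and Proposition~\ref{prop:fact} applies to each. If $\gamma<1/(k+1)$, all $k$ limits are finite and add up to the stated value. Otherwise the term $l=k$ tends to infinity.
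\end{proof}

For example, the first three moments increase to
\[
\frac{\gamma}{1-2\gamma},\qquad
\frac{\gamma(1+\gamma)}{(1-2\gamma)(1-3\gamma)},\qquad
\frac{\gamma(1+5\gamma)}{(1-2\gamma)(1-3\gamma)(1-4\gamma)},
\]
for $\gamma<1/2$, $\gamma<1/3$ and $\gamma<1/4$ respectively.

\begin{rem}
The limit law was not needed above, but Theorem~\ref{thm:law} gives it for every $\gamma\in(0,1)$. Conditionally on $(X,V,U)$, the binomial law converges to the Poisson law with mean $XV$. So $S_n$ converges in distribution to a mixed Poisson variable $S$, which is the stable case of the limit in \cite{kll}. Averaging over $X$ makes $S$ geometric given $V$, and $V/(1+V)$ has the beta$(1,\theta)$ law. Therefore
\[
\P(S\ge j)=\E\left[\left(\frac V{1+V}\right)^j\right]=\frac{j!}{(1/\gamma)_j},\qquad j=0,1,2,\ldots
\]
Equivalently, $S+1$ is distributed as one draw from the GEM$(\gamma,0)$ random distribution. See Pitman and Yakubovich \cite[Proposition~3.1]{py} for the corresponding description of such draws by counts of distinct species.
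\end{rem}

\end{document}
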